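\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.} }{\ \hfill\rule{0.3em}{0.5em}\medskip}
\def\Pr{{\rm Pr}}
\def\E{{\rm E}}
\def\supp{{\rm supp}}
\def\dist{{\rm dist}}

\begin{document}

\title{\bf Inflated Hodges' Estimators: Oracle Model Selection That Dominates Least Squares When Variables Have a Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under squared error, an estimator with the oracle property is much worse than least squares at some parameter values. Wu and Zhou asked whether another reasonable loss could change this verdict, and what happens with more regressors than observations. We take up both questions for Lindley's loss, which adds to squared error a cost $\lambda$ for each variable retained. If $\lambda\to\infty$, however slowly, every oracle estimator can be modified so that it keeps the oracle property and is never worse than the unrestricted estimator, whatever the parameter, sample size and error law. The condition is necessary. The modification inflates weak coefficients. In contrast, LASSO, SCAD, MCP, AIC, BIC and the oracle Hodges' estimator fail to dominate least squares for every cost and every fixed tuning. For normal errors we obtain a uniformly best unbiased selection procedure and, for designs of any shape, a procedure that is exactly minimax and satisfies a uniform oracle inequality. In every fixed design of full rank, the smallest probability of wrong selection compatible with domination is $\Phi\big(-\sqrt\lambda+\sqrt{\log\lambda-2\log\log\lambda+O(1)}\big)$. When the number of regressors is unlimited, we determine to first order the largest gain that any procedure can guarantee.

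\bigskip
\noindent\textbf{Keywords}: complexity cost; Hodges' estimator; minimax estimation; model selection; oracle property; unbiased estimation.
\end{abstract}

\section{Introduction}

A model selection procedure estimates some coordinates of a parameter $\theta=(\theta_1,\dots,\theta_p)'$ by zero and the others by nonzero values. Familiar examples are AIC and BIC followed by least squares, LASSO (Tibshirani, 1996), SCAD (Fan and Li, 2001), adaptive LASSO (Zou, 2006) and MCP (Zhang, 2010). Since Fan and Li (2001), the standard argument for such a procedure has been the following property.

\begin{definition}
A sequence of estimators $\delta_n$ has the oracle property if, for every $\theta$, with $S_0=\supp(\theta)=\{j:\theta_j\neq0\}$,
\begin{enumerate}
\item[(1)] $\Pr_\theta(\delta_{nj}=0\hbox{ for all }j\notin S_0)\to1$; and
\item[(2)] $\sqrt n(\delta_{nj}-\theta_j)_{j\in S_0}$ has the same limit law as for an efficient estimator computed with knowledge of $S_0$.
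\end{enumerate}
\end{definition}

This argument has been strongly contested. Yang (2005) showed that consistent selection is incompatible with the minimax rate of estimation. Leeb and P\"otscher (2008) showed that (1) drives the maximal scaled mean squared error to infinity. Wu and Zhou (2016) introduced the \emph{oracle Hodges' estimator}, which sets the small coordinates of an initial estimator to zero and adjusts the others by regression on them. It has the oracle property, yet on certain bands of the parameter space its scaled error is large with probability one. They pointed out that no theory shows an oracle estimator to be better than the maximum likelihood or least squares estimator (LSE) at a fixed sample size. They also left two open questions. Is there a reasonable loss under which popular selection procedures perform well? How does oracle selection perform in finite samples when $p>n$?

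The losses in these negative results depend only on the estimation error, so they attach no value to a smaller model. Lindley (1968) proposed charging for the variables used. Writing $|a|_0$ for the number of nonzero coordinates of $a$, we consider
\begin{equation}\label{loss}
L(\theta,a)=\|a-\theta\|_V^2+\lambda|a|_0,\qquad R(\theta,\delta)=\E_\theta L(\theta,\delta),
\end{equation}
where $\lambda>0$ and $\|a\|_V^2=a'Va$ for a nonnegative definite $V$. In regression $V=X'X$. A cost $c_n$ per variable, measured against the average squared prediction error $n^{-1}\|X(a-\theta)\|^2$, corresponds to $\lambda_n=nc_n$. Thus every fixed positive cost gives $\lambda_n\to\infty$.

Earlier work on this loss concerns Bayes rules and admissibility. The generalized Bayes rule for the flat prior is best subset selection with penalty $\lambda$. Meeden and Arnold (1979) proved it admissible for $p=1$, Stone (1982) studied its local asymptotic admissibility, and Ghosh and Dey (1986) found a Stein effect for $p\geq3$. Hahn and Carvalho (2015) use such a loss to summarize a posterior distribution. Under squared error alone, there are Stein-type sparse estimators that dominate the LSE (Sclove et al., 1972; Zhou and Hwang, 2005), but for fixed $p$ they cannot have the oracle property. We know of no earlier result on whether an oracle estimator can dominate the LSE under \eqref{loss}.

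A charge for variables does not settle this question by itself. Dropping a coefficient of more than $\sqrt\lambda$ standard errors costs more than it saves, and any selection rule sometimes does so. At such parameter values the expected damage has to be recovered in full by better estimation. Our results are as follows.
\begin{enumerate}
\item[(1)] Any selection procedure can be modified so that it is never worse than the unrestricted estimator, with no distributional model (Theorem \ref{general}). The oracle property is compatible with domination if and only if $\lambda_n\to\infty$ (Theorem \ref{oracle}).
\item[(2)] In normal regression one selection procedure has the smallest risk among all unbiased estimators at every $\theta$ (Theorem \ref{umru}). It has the oracle property when $\lambda_n\to\infty$ and $\lambda_n=o(n)$.
\item[(3)] For every design, including $p>n$, a modification of best subset selection is exactly minimax (Theorem \ref{regression}). If $\lambda/\log(2p)\to\infty$, its risk is at most $1+o(1)$ times the loss of a statistician who knows $\theta$, plus $o(1)$, uniformly in $\theta$ (Theorem \ref{uniform}).
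\item[(4)] All these constructions move some estimates \emph{away} from zero. For $p=1$ this is unavoidable, and for every $p$ and $\lambda$ the popular procedures fail to dominate the LSE (Theorem \ref{popular}).
\item[(5)] We find the smallest probability of wrong selection that domination permits (Theorem \ref{frontier}), and the largest gain that can be guaranteed over all designs (Theorem \ref{many}).
\end{enumerate}

Section \ref{estimators} defines the new estimators and proves domination. Section \ref{selection} treats their oracle properties, and Section \ref{performance} gives the converse results. Section \ref{discussion} contains further discussions. The longer proofs are in the Appendix.

\section{Cost of variables and inflated Hodges' estimators}\label{estimators}

Estimators may be randomized. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\|\cdot\|$ for the Euclidean norm, and $x_+=\max(x,0)$.

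\subsection{The regression model and its minimax risk}

By \emph{normal regression} we mean $Y\sim N(\mu,I_n)$ with $\mu=X\theta$ and $V=X'X$, where $X$ is any $n\times p$ matrix of rank $d\geq1$. Let $y$ be the projection of $Y$ on the column space of $X$. Then $Z=y-\mu$ is standard normal in that space.

A \emph{model} is a set $S$ of linearly independent columns. Let $H_S$ be the projection on its span, let $\hat\theta_S$ be its LSE completed by zeros, and put $k_S=d-|S|$. Fix one model with $d$ columns and call its estimator $\hat\theta$ the LSE. For $p=d$ this is the usual LSE. Its risk is constant and equal to $d(1+\lambda)$. The smallest loss available to someone who knows $\theta$ is
\[
\Lambda(\mu)=\min_aL(\theta,a)=\min_S\big\{\|\mu-H_S\mu\|^2+\lambda|S|\big\}.
\]

Give $\mu$ a prior with finite second moments, and let $\bar\mu$ be the posterior mean. The posterior expected loss of $a$ is $\E(\|\mu-\bar\mu\|^2\mid y)+\|Xa-\bar\mu\|^2+\lambda|a|_0$. Also $d=\E\|y-\bar\mu\|^2+\E\|\bar\mu-\mu\|^2$. Hence
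\begin{equation}\label{bayes}
d(1+\lambda)-\hbox{Bayes risk}=\E\|y-\bar\mu\|^2+\E\{\lambda d-\Lambda(\bar\mu)\}.
\end{equation}
For the prior $N(0,\tau^2I_d)$ both terms on the right vanish as $\tau\to\infty$. So the minimax risk is $d(1+\lambda)$, and \emph{an estimator is minimax exactly when it is nowhere worse than the LSE}.

\subsection{Inflated Hodges' estimators}

We give four versions. The first applies to any statistical model. The other three are for normal regression.

\medskip
\noindent{\bf 1. General version.}

\noindent Let $\hat\theta$ be any estimator that almost surely has no zero coordinate; we call it the \emph{origin}. Let $\tilde\theta$ be any other statistic, called the \emph{candidate}. It may be the output of SCAD, for instance, or the oracle Hodges' estimator.

\begin{definition}\label{defgeneral}
Let $k=p-|\tilde\theta|_0$, $\rho=\sqrt{\lambda k}$ and $\Delta=\|\hat\theta-\tilde\theta\|_V$. If $\Delta\geq\rho$, the inflated Hodges' estimator is $\delta=\hat\theta$. If $\Delta<\rho$, it is
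\[
\delta=\left\{\begin{array}{ll}
\tilde\theta&\hbox{with probability }1-\Delta/\rho,\\
\tilde\theta+(\rho/\Delta)(\hat\theta-\tilde\theta)&\hbox{with probability }\Delta/\rho.
\end{array}\right.
\]
\end{definition}

Thus the part of $\hat\theta$ that the candidate discards is either removed or enlarged until its squared length equals its cost.

\begin{theorem}\label{general}
For every $\theta$ and every data set on which $\hat\theta$ has no zero coordinate,
\begin{equation}\label{pathwise}
\E(\delta\mid{\rm data})=\hat\theta\quad\hbox{and}\quad
\E\{L(\theta,\delta)\mid{\rm data}\}\leq L(\theta,\hat\theta)-(\rho-\Delta)_+^2 .
\end{equation}
\end{theorem}

\begin{proof}
Only $\Delta<\rho$ needs attention. The identity is immediate when $\Delta>0$. (If $\Delta=0$ and $V$ is singular, it is understood modulo the null space of $V$.) Therefore the conditional mean of $\|\delta-\theta\|_V^2$ exceeds $\|\hat\theta-\theta\|_V^2$ by
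\[
\E(\|\delta-\hat\theta\|_V^2\mid{\rm data})=(1-\Delta/\rho)\Delta^2+(\Delta/\rho)(\rho-\Delta)^2=\Delta(\rho-\Delta).
\]
The expected cost falls by at least $(1-\Delta/\rho)\lambda k=\rho(\rho-\Delta)$. Subtracting gives \eqref{pathwise}.
\end{proof}

For a single coordinate, this rounding is the threshold sampling of Duffield et al. (2005), who used it to balance variance against sample size. Related unbiased roundings are used to compress gradients (Wangni et al., 2018).

In regression with $p>d$ we use the same definition for a candidate $\hat\theta_S$, with $k=k_S$, and express the inflated fitted vector in the $d$ columns used by $\hat\theta$. The proof of the inequality in \eqref{pathwise} is unchanged. Define the \emph{margin} of a model, and the largest margin, by
\begin{equation}\label{margin}
m_S=\sqrt{\lambda k_S}-\|y-H_Sy\|,\qquad m=\max_Sm_S\geq0.
\end{equation}
Let $\delta^\circ$ be the general version whose candidate is the LSE of a model with the largest margin. Its conditional expected loss is at most $L(\theta,\hat\theta)-m^2$.

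\medskip
\noindent{\bf 2. Best unbiased version.}

\noindent Let $p=d$. Put $F(a)=\|Xa\|^2+\lambda|a|_0$, and let $F_c$ be the largest convex function below $F$.

\begin{theorem}\label{umru}
There is an estimator $\delta^u$, taking at most $p+1$ values given $\hat\theta$, such that $\E(\delta^u\mid Y)=\hat\theta$ and $\E\{F(\delta^u)\mid Y\}=F_c(\hat\theta)$. For every unbiased estimator $\delta$ of $\theta$ and every $\theta$,
\[
R(\theta,\delta^u)\leq R(\theta,\delta)\quad\hbox{and}\quad R(\theta,\delta^u)<p(1+\lambda).
\]
\end{theorem}

Once variables have a cost, the best unbiased estimator is therefore a selection procedure. If $X'X=I_p$, it applies Definition \ref{defgeneral} to each coordinate with candidate $0$, and
\begin{equation}\label{umrurisk}
R(\theta,\delta^u)=p+\sum_{j=1}^p\E_\theta\big\{\lambda-(\sqrt\lambda-|\hat\theta_j|)_+^2\big\}.
\end{equation}
The function in braces is the hard thresholding penalty of Fan and Li (2001), a member of the MCP family. Its relation to convex envelopes is known in optimization (Soubies et al., 2015). Here it describes the risk.

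\medskip
\noindent{\bf 3. Orthogonal version.}

\noindent For orthogonal designs a simple nonrandomized rule does at least as well. Let $X'X=I_p$, and let $s$ be the unique root in $(0,\sqrt\lambda)$ of
\begin{equation}\label{root}
\sqrt\lambda\,\{\Phi(\sqrt\lambda)-\Phi(s)\}=\phi(0)-\phi(\sqrt\lambda).
\end{equation}
Define
\begin{equation}\label{plateau}
\delta^\dagger_j={\rm sign}(\hat\theta_j)\max(|\hat\theta_j|,\sqrt\lambda)\;I(|\hat\theta_j|>\sqrt\lambda-s).
\end{equation}
This is Hodges' estimator with the weak surviving coefficients raised to $\sqrt\lambda$. For $\lambda=9$ it drops a coefficient below about $1.89$ standard errors and reports $3$ for one between $1.89$ and $3$.

\begin{theorem}\label{orthogonal}
For every $\lambda>0$ and every $\theta$, $R(\theta,\delta^\dagger)\leq R(\theta,\delta^u)<p(1+\lambda)$.
\end{theorem}

\begin{proof}
We use a sign-change argument in the manner of Karlin and Rubin (1956). It suffices to take $p=1$. Write $\theta=\sqrt\lambda+u$ and $\hat\theta=\sqrt\lambda-z$. The contribution of $\hat\theta\in[0,\sqrt\lambda]$ to $R(\theta,\delta^\dagger)-(1+\lambda)$ is
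\[
\int_0^{\sqrt\lambda}\{-z^2+2u\psi(z)\}\phi(z+u)\,dz,\qquad \psi(z)=\sqrt\lambda\,I(z\geq s)-z .
\]
Equation \eqref{root} says that $\int_0^{\sqrt\lambda}\psi\phi=0$. Since $\psi$ changes from negative to positive at $s$, we have $u\psi(z)(e^{-zu}-e^{-su})\leq0$ for every real $u$. As $\phi(z+u)=\phi(z)e^{-zu-u^2/2}$, the term containing $\psi$ has a nonpositive integral. The interval $[-\sqrt\lambda,0]$ is handled by symmetry. Hence $R(\theta,\delta^\dagger)\leq1+\lambda-\E_\theta(\sqrt\lambda-|\hat\theta|)_+^2$, which is \eqref{umrurisk}.
\end{proof}

\noindent{\bf 4. Regression version.}

\noindent We now allow any design and any rule $\hat S$ for choosing a model. For each model $S$, let $s_S$ be the smallest $s\geq4$ such that
\begin{equation}\label{sS}
s^2e^{s^2/2}\geq10\,d\binom{p}{|S|}\sqrt{\lambda k_S}.
\end{equation}
We accept the chosen model when its margin is large enough, and otherwise use $\delta^\circ$:
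\begin{equation}\label{star}
\delta^*=\left\{\begin{array}{ll}\hat\theta_{\hat S}&\hbox{if }m_{\hat S}\geq s_{\hat S},\\ \delta^\circ&\hbox{otherwise.}\end{array}\right.
\end{equation}

\begin{theorem}\label{regression}
For every design, every rule $\hat S$, every $\lambda>0$ and every $\theta$,
\[
R(\theta,\delta^*)\leq d(1+\lambda)-\tfrac12\E_\theta\min(1,m^2)<d(1+\lambda).
\]
\end{theorem}

The proof compares the region where a model is wrongly accepted with a surrounding region where the procedure gains. Gaussian isoperimetry shows that the second is more probable by a sufficient factor, wherever $\theta$ lies.

\subsection{Two remarks}

\begin{remark}\label{pure}
{\rm Randomization can be removed from $\delta^*$. Suppose $\hat S$ is a function of $y$, and let $\eta>0$. We show in the Appendix that there is a nonrandomized function of $y$ that equals $\delta^*$ when $m_{\hat S}\geq s_{\hat S}$ or $m=0$, and whose risk differs from that of $\delta^*$ by at most $\eta\,\E_\theta\min(1,m^2)$. For small $\eta$ it strictly dominates the LSE, and it can replace $\delta^*$ in Theorems \ref{uniform} and \ref{frontier}.}
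\end{remark}

\begin{remark}
{\rm The almost sure lower bounds of Wu and Zhou (2016) come from a gap in the range of Hodges' estimator. Under \eqref{loss} admissibility requires such a gap. Let $p=1$ and $V=1$, and suppose an estimator of finite risk satisfies $0<|\delta|<\sqrt\lambda$ with positive probability. On that event apply Theorem \ref{general} with origin $\delta$ and candidate $0$. The risk strictly decreases. This applies to LASSO, SCAD, MCP and the continuous versions of Hodges' estimator.}
\end{remark}

\section{Model selection and oracle property of the inflated estimators}\label{selection}

We first determine when domination and the oracle property can hold together.

\begin{theorem}\label{oracle}
Let $\delta$, or $\delta_n$, be the general version.
\begin{enumerate}
\item[(1)] Let $p$ be fixed, $r_n\to\infty$, $V=V_n=O(r_n^2)$ and $\lambda_n\to\infty$. Suppose that $\hat\theta_n$ and $\tilde\theta_n$ are $r_n$-consistent and $\Pr_\theta\{\supp(\tilde\theta_n)=\supp(\theta)\}\to1$. Then $\Pr_\theta(\delta_n=\tilde\theta_n)\to1$ if $\theta$ has a zero coordinate, and $\Pr_\theta(\delta_n=\hat\theta_n)\to1$ otherwise.
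\item[(2)] Consider a linear model of full column rank, with any $p$, with $V=X'X$, and with uncorrelated errors of mean zero and variance $\sigma^2$. Let the origin be the LSE and let $S_0=\supp(\theta)$. Then
\[
\Pr_\theta(\delta\neq\hat\theta_{S_0})\leq\Pr_\theta(\tilde\theta\neq\hat\theta_{S_0})+\sigma/\sqrt\lambda .
\]
\item[(3)] In normal regression with fixed $p=d$ and $X'X/n\to Q>0$, a sequence of minimax estimators with the oracle property exists if and only if $\lambda_n\to\infty$. If also $\lambda_n=o(n)$, the best unbiased estimators $\delta^u$ form such a sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta$ have $K$ zero coordinates.

(1) With probability tending to one, $k=K$. If $k=0$, then $\delta_n=\hat\theta_n$. If $k\geq1$, then $\Pr(\delta_n\neq\tilde\theta_n\mid{\rm data})\leq\Delta/\sqrt{\lambda_nk}$, and $\Delta=O_p(1)$.

(2) Work on the event $\tilde\theta=\hat\theta_{S_0}$. If $K=0$, then $\delta=\tilde\theta$. Otherwise the conditional probability of $\delta\neq\tilde\theta$ is at most $\|X(\hat\theta-\hat\theta_{S_0})\|/\sqrt{\lambda K}$. The numerator has second moment $\sigma^2K$.

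(3) If $\lambda_n\to\infty$, apply (2) to the oracle Hodges' estimator, that is, the LSE of the model $\{j:|\hat\theta_j|>n^{-1/4}\}$. Conversely, the oracle property gives $\Pr_0(\delta_n=0)\to1$. As in Leeb and P\"otscher (2008), contiguity then gives $\liminf R(h/\sqrt n,\delta_n)\geq h'Qh$ for every $h$. Minimaxity therefore forces $p(1+\lambda_n)\to\infty$. The assertion on $\delta^u$ is proved in the Appendix.
\end{proof}

By part (1), $\delta_n$ has the oracle property whenever the candidate has it and the origin is efficient.

The usual objection to the oracle property is that it is not uniform in $\theta$. Under \eqref{loss} a uniform version is available together with exact minimaxity.

\begin{theorem}\label{uniform}
Consider normal regression with any design. Suppose that $\lambda\geq1$ and
\[
\epsilon:=2\sqrt{\log(2p\lambda)/\lambda}\leq1/10 .
\]
\begin{enumerate}
\item[(1)] For every rule $\hat S$, if $\theta$ is supported on a model $S_0$ with $|S_0|\leq d/2$, then
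\[
\Pr_\theta(\delta^*\neq\hat\theta_{S_0})\leq\Pr_\theta(\hat S\neq S_0)+e^{-\lambda d/12}.
\]
\item[(2)] If $\hat S$ minimizes $\|y-H_Sy\|^2+\lambda|S|$, then for every $\theta$
\[
\sqrt{R(\theta,\delta^*)}\leq(1+5\epsilon)\sqrt{\Lambda(\mu)}+4/\sqrt\lambda .
\]
\end{enumerate}
\end{theorem}

No estimator has risk below $\Lambda(\mu)$. For a fixed cost per variable $\lambda$ is proportional to $n$, and then $\epsilon\to0$ whenever $\log p=o(n)$. Inequalities like (2) are classical for penalized least squares (Barron et al., 1999), and we use the classical argument. What is new is that the same estimator is nowhere worse than the LSE.

\section{Performance limits of selection procedures}\label{performance}

This section concerns normal regression. In the first two subsections $p=d$, and we use a reduction to one coordinate.

Fix $j$, and let $H$ be the projection on the span of the other columns. Rescale column $j$ so that its component $v$ orthogonal to that span has length one. This does not change the loss. Now $\mu=H\mu+\theta_jv$ and $\hat\theta_j=v'Y\sim N(\theta_j,1)$. Let $\E_{\tau,t}$ denote expectation when $\theta_j=t$ and $H\mu=\tau W$, where $W$ is standard normal in the range of $H$. As $\tau\to\infty$, both $|\theta_i|$ and $|\hat\theta_i|$ tend to infinity almost surely for every $i\neq j$.

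\begin{lemma}\label{reduction}
If $\delta$ is minimax, then for every $t$
\[
\limsup_{\tau\to\infty}\E_{\tau,t}\{(\delta_j-t)^2+\lambda I(\delta_j\neq0)\}\leq1+\lambda .
\]
\end{lemma}

\begin{proof}
The rest of the loss is $\|HX\delta-H\mu\|^2+\lambda\sum_{i\neq j}I(\delta_i\neq0)$. The first term has mean at least the Bayes risk $(p-1)\tau^2/(1+\tau^2)$. Bounded risk implies $\Pr_\theta(\delta_i=0)\leq C/\theta_i^2$, so the mean of the second term tends to $\lambda(p-1)$. Subtract both from $p(1+\lambda)$.
\end{proof}

\subsection{Failure of the popular procedures}

\begin{theorem}\label{popular}
Let $\lambda>0$ be arbitrary.
\begin{enumerate}
\item[(1)] If $p=1$ and $\delta$ is minimax with $0\leq\delta/\hat\theta\leq1$, then $\delta=\hat\theta$ almost surely.
\item[(2)] For every design of full column rank, each of the following estimators has larger risk than the LSE at some $\theta$:
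\begin{enumerate}
\item[(a)] a global minimizer of $\|Y-Xa\|^2+\sum_if_i(|a_i|)$, where the $f_i$ are fixed, concave and nondecreasing on $[0,\infty)$, vanish at $0$, and are not all identically zero;
\item[(b)] adaptive LASSO, with penalty $\sum_i\gamma_i|a_i|/|\hat\theta_i|^\nu$ and constants $\gamma_i,\nu>0$;
\item[(c)] the oracle Hodges' estimator with center $0$ and any positive thresholds.
\end{enumerate}
\end{enumerate}
\end{theorem}

Class (a) contains LASSO, bridge estimators with exponent below one, SCAD, MCP, AIC and BIC.

\medskip
\begin{proof}
(1) We adapt the differential inequality of Hodges and Lehmann (1951). Write $x=\hat\theta\sim N(\theta,1)$, $g=x-\delta$ and $G(\theta)=\E_\theta g$, so that $G'(\theta)=\E_\theta\{g(x-\theta)\}$. Minimaxity says that $2G'\geq\E_\theta g^2-\lambda\Pr_\theta(\delta=0)$. Put $q(\theta)=\Pr_\theta(\delta=0,\,x^2\leq2\lambda)$. Since $g=x$ when $\delta=0$,
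\begin{equation}\label{riccati}
2G'\geq\tfrac12\E_\theta g^2-\lambda q\geq\tfrac12G^2-\lambda q .
\end{equation}
Suppose $g$ is not almost surely zero. By symmetry we may assume that $\Pr(x>2\eta,\,g>0)>0$ for some $\eta>0$. For $\theta\geq0$ and suitable positive constants,
\[
\E_\theta\{gI(x>\eta)\}\geq ce^{2\eta\theta-\theta^2/2},\qquad
\E_\theta\{(1+|x|)I(x\leq\eta)\}\leq Ce^{\eta\theta-\theta^2/2}.
\]
Hence $G>0$ and $q\leq2G/\eta$ for large $\theta$. By \eqref{riccati}, $G'\geq-\lambda G/\eta$ there, so $G$ decays at most exponentially. But $q\leq\Phi(\sqrt{2\lambda}-\theta)$, and so $q=o(G^2)$. Now \eqref{riccati} gives $(1/G)'\leq-1/8$ for all large $\theta$. This contradicts $G>0$.

(2) Consider (a). The vector $h=\delta-\hat\theta$ minimizes
\begin{equation}\label{local}
\|Xh\|^2+\sum_i\{f_i(|\hat\theta_i+h_i|)-f_i(|\hat\theta_i|)\}.
\end{equation}
Subadditivity gives $\|Xh\|^2\leq\sum_if_i(|h_i|)\leq C(1+\|h\|)$, so $h$ is uniformly bounded. Let $\kappa_i$ be the limiting slope of $f_i$ at infinity. If $\kappa\neq0$, let all $\theta_i\to+\infty$. Then $h\to-(X'X)^{-1}\kappa/2$, and the risk tends to $p(1+\lambda)+\kappa'(X'X)^{-1}\kappa/4$.

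If $\kappa=0$, choose $j$ with $f_j\not\equiv0$. Let $|\hat\theta_i|\to\infty$ for all $i\neq j$, with $\hat\theta_j=x$ fixed. The terms $i\neq j$ of \eqref{local} tend to zero uniformly on bounded sets. Hence every limit point of $\delta_j$ minimizes $(a-x)^2+f_j(|a|)$. These minimizers are monotone in $x$, so outside a countable set there is only one, $T(x)$. Clearly $0\leq T(x)/x\leq1$. Moreover $T$ is not almost everywhere the identity. Otherwise $f_j$ would be a positive constant on $(0,\infty)$, and then $T$ would vanish near zero.

In case (b) the same argument gives a limit $T(x)={\rm sign}(x)(|x|-\gamma|x|^{-\nu})_+$ with $\gamma>0$. In case (c) the limit is a hard thresholding rule. In each case, if $\delta$ were minimax, then Lemma \ref{reduction}, lower semicontinuity of the loss and Fatou's lemma would make $T$ minimax for $p=1$. This contradicts (1).
\end{proof}

\subsection{The smallest probability of wrong selection}

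Define the probability of wrong selection for strong signals by
\[
\alpha(\delta)=\max_{S_0}\ \limsup\ \Pr_\theta\{\supp(\delta)\neq S_0\}.
\]
The limit is over $\theta$ with support $S_0$ and $\min_{i\in S_0}|\theta_i|\to\infty$; for $S_0=\emptyset$ take $\theta=0$. Let $\alpha^*(\lambda)$ be the infimum of $\alpha(\delta)$ over all minimax estimators.

\begin{theorem}\label{frontier}
For every design of full column rank and every $t>\sqrt{1+\lambda}$,
\begin{equation}\label{lower}
\alpha^*(\lambda)\geq\Phi(z-t),\qquad\hbox{where }\Phi(-z)=1/(t^2-\lambda).
\end{equation}
As $\lambda\to\infty$,
\begin{equation}\label{sharp}
\alpha^*(\lambda)=\Phi\Big(-\sqrt\lambda+\sqrt{\log\lambda-2\log\log\lambda+O(1)}\Big),
\end{equation}
where the bound on the $O(1)$ term depends only on $p$. The estimator $\delta^*$ of Theorem \ref{uniform}(2) attains an expression of this form.
\end{theorem}

\begin{proof}
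Under $\E_{\tau,t}$, the vector $Y-\hat\theta_jv$ is independent of $\hat\theta_j$ and its law does not involve $t$. Hence $q_\tau(x)=\Pr(\delta_j=0\mid\hat\theta_j=x)$ does not depend on $t$. Since
\[
(\delta_j-t)^2+\lambda I(\delta_j\neq0)\geq\lambda+(t^2-\lambda)I(\delta_j=0),
\]
Lemma \ref{reduction} gives $\limsup_\tau\int q_\tau(x)\phi(x-t)\,dx\leq\Phi(-z)$. By the Neyman--Pearson lemma, $\limsup_\tau\int q_\tau\phi\leq\Phi(t-z)$. Taking $S_0=\{i:i\neq j\}$ and using Fatou's lemma, we get $\alpha(\delta)\geq\limsup_\tau(1-\int q_\tau\phi)$. This proves \eqref{lower}.

Now let $t=\sqrt\lambda+(\log\lambda)^{-1/2}$, so that $t^2-\lambda\sim2\sqrt{\lambda/\log\lambda}$. From $\Phi(-z)\sim\phi(z)/z$ we obtain $z^2=\log\lambda-2\log\log\lambda+O(1)$. Subtracting $(\log\lambda)^{-1/2}$ from $z$ changes its square by $O(1)$. This gives the lower bound in \eqref{sharp}.

For the upper bound, $\delta^*$ is minimax by Theorem \ref{regression}. Since $\|y-H_{\hat S}y\|^2\leq\lambda p$, the probability that $\hat S$ omits a variable of $S_0$ vanishes in the limit defining $\alpha$. If $S_0$ is the full model, then also $\Pr_\theta(m>0)\to0$, so the limiting error probability is zero. Otherwise let $k=p-|S_0|\geq1$. There remain two ways to err.
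\begin{itemize}
\item The model $\hat S$ contains $S_0$ and $l\geq1$ further variables. Each such model is chosen with probability at most $\Pr(\chi_l^2\geq\lambda l)$.
\item The model $S_0$ has margin below $s_{S_0}$. This has probability $\Pr(\chi_k>\sqrt{\lambda k}-s_{S_0})$.
\end{itemize}
By \eqref{sS}, $s_S^2=\log\lambda-2\log\log\lambda+O(1)$ whenever $k_S\geq1$. So the second event with $k=1$ dominates. Writing $s$ for the corresponding $s_S$, we have $\alpha(\delta^*)\leq C\Phi(s-\sqrt\lambda)$ with $C$ depending only on $p$. The factor $C$ is absorbed by increasing $s$ by $O(\lambda^{-1/2})$.
\end{proof}

The natural threshold for a $t$-statistic is $\sqrt\lambda$. Theorem \ref{frontier} says that domination requires lowering it by $\sqrt{\log\lambda}+o(1)$, and that this is enough, whatever the correlations in the design. The root of \eqref{root} satisfies $s^2=\log\lambda-\log\log\lambda+o(1)$, so the elementary rule \eqref{plateau} also has the best threshold up to $o(1)$.

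\subsection{An unlimited number of regressors}

Let $\Theta(K,b)$ be the set of $\theta$ for which $\|\mu-H_S\mu\|\leq b$ for some model with $k_S=K$. Take $b^2=\beta\lambda K$ with $0\leq\beta<1$. For a fixed design and $\lambda\to\infty$, Theorem \ref{uniform} guarantees a gain of $\lambda K\{1-\beta+o(1)\}$ over the LSE on this set. The guarantee available over all designs is smaller.

\begin{theorem}\label{many}
Let $\lambda>0$, $b\geq0$, and let $K$ be a positive integer.
\begin{enumerate}
\item[(1)] For every design and every $\theta\in\Theta(K,b)$,
\[
d(1+\lambda)-R(\theta,\delta^\circ)\geq\big(\sqrt{\lambda K}-\sqrt{b^2+K}\big)_+^2 .
\]
\item[(2)] There is a design with $p>n=d$ such that every estimator $\delta$ satisfies, at some $\theta\in\Theta(K,b)$,
\[
d(1+\lambda)-R(\theta,\delta)\leq\big(\sqrt{\lambda K}-b\big)_+^2+3K .
\]
\end{enumerate}
\end{theorem}

The best guarantee over all designs is therefore $\lambda K\{(1-\sqrt\beta)^2+o(1)\}$ as $\lambda\to\infty$. The single estimator $\delta^\circ$ achieves it for all $K$ and $\beta$. Part (2) places no restriction on $\delta$, so giving up unbiasedness or minimaxity would not improve this first-order guarantee.

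\section{Further discussions}\label{discussion}

For Lindley's loss, the first question of Wu and Zhou (2016) has two answers. The popular procedures, as they stand, never dominate least squares. After weak coefficients are inflated they do, and the oracle property can be kept exactly when $\lambda_n\to\infty$. Theorems \ref{regression}, \ref{uniform} and \ref{many} give finite sample answers to the second question. We close with three comments.

\medskip
\noindent\textbf{1. Squared error and uniform integrability.}

\noindent The negative results for squared error remain in force. Our oracle estimators have large squared error at some parameter values, and the theorems show that the savings in cost at those same values cover the excess. The estimator $\delta^u$ also illustrates the warning of Wu and Zhou about uniform integrability. For $p=1$ and $\theta=0$ it vanishes with probability tending to one, while its scaled variance grows like $\sqrt{2\lambda/\pi}$. The scaled variance of $\delta^\dagger$ at zero tends to zero.

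\medskip
\noindent\textbf{2. The center point.}

\noindent Wu and Zhou observed that the oracle property gives no reason to select toward $0$ rather than toward another point $c$. Under \eqref{loss} the center is part of the loss, being the value that costs nothing to report. If the cost counts coordinates with $a_j\neq c_j$, all the results hold after translation.

\medskip
\noindent\textbf{3. Open questions.}
\begin{enumerate}
\item[(1)] The general version needs neither normality nor a known variance, but the exponentially small rate \eqref{sharp} uses both. What replaces it for unknown variance or heavy tails?
\item[(2)] The general version is as easy to compute as its candidate, whereas $\delta^\circ$, $\delta^*$ and $\delta^u$ involve all models. Which designs allow the conclusions of Theorems \ref{regression} and \ref{uniform}(2) in polynomial time?
\item[(3)] Theorem \ref{popular} concerns fixed tuning. We have not treated tuning chosen from the data.
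\end{enumerate}

\appendix
\section{Appendix: Proofs of the theorems}

\subsection{Proof of Theorem \ref{umru} and of the last assertion of Theorem \ref{oracle}}

For a finite, lower semicontinuous function on $\mathbb R^p$ with superlinear growth, the convex envelope at each point is attained by a convex combination of at most $p+1$ points (Rockafellar and Wets, 1998, Corollary 3.47). This applies to $F$. The optimal weights and points form a correspondence with closed graph between Euclidean spaces, so they can be chosen measurably. This defines $\delta^u$.

If $\delta$ is unbiased, then $R(\theta,\delta)=\E_\theta F(\delta)-\|X\theta\|^2$. Since $\hat\theta$ is complete and sufficient, $\E(\delta\mid\hat\theta)=\hat\theta$. Jensen's inequality gives
\[
\E_\theta F(\delta)\geq\E_\theta F_c(\delta)\geq\E_\theta F_c(\hat\theta)=\E_\theta F(\delta^u).
\]
The choice $\delta=\delta^\circ$ shows that $R(\theta,\delta^u)\leq p(1+\lambda)-\E_\theta m^2<p(1+\lambda)$.

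For the oracle property, let $2Vz$ be a subgradient of $F_c$ at $\hat\theta$. Each value $a$ of $\delta^u$ with positive weight is a point where $F$ touches the corresponding supporting hyperplane. So it minimizes $\|X(a-z)\|^2+\lambda|a|_0$. It follows that $Xa=H_{\supp(a)}Xz$ and $\|X(a-z)\|^2\leq\lambda p$. Since $\hat\theta$ is an average of these values, $\|X(a-\hat\theta)\|^2\leq4\lambda p=o(n)$.

With probability tending to one, all the values therefore have support containing $S_0=\supp(\theta)$. On that event $H_{S_0}Xa=H_{S_0}Xz$ for each of them, and averaging gives $H_{S_0}Xz=H_{S_0}y$. Hence a value with support exactly $S_0$ equals $\hat\theta_{S_0}$.

Put $K=p-|S_0|$ and $\Delta=\|y-H_{S_0}y\|=O_p(1)$. Comparison with the general version for the candidate $\hat\theta_{S_0}$ gives
\[
\lambda\E(|\delta^u|_0\mid Y)\leq F_c(\hat\theta)-\|X\hat\theta\|^2\leq\lambda p-(\sqrt{\lambda K}-\Delta)_+^2\leq\lambda|S_0|+2\Delta\sqrt{\lambda K}.
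\]
On the event above, the conditional probability of $\delta^u\neq\hat\theta_{S_0}$ is thus at most $2\Delta\sqrt{K/\lambda}=o_p(1)$.

\subsection{Proof of Theorem \ref{regression}}

Let $D_S=L(\theta,\hat\theta_S)-L(\theta,\hat\theta)$ and $A_S=\{m_S\geq s_S\}$. If $\hat S$ is accepted, then $\min(1,m^2)=1$. If not, the conditional expected loss exceeds $L(\theta,\hat\theta)$ by at most $-\min(1,m^2)$. Hence
\begin{equation}\label{sum}
R(\theta,\delta^*)-d(1+\lambda)\leq-\E\min(1,m^2)+\sum_{S:\,k_S\geq1}\E\{(D_S+1)_+I(A_S)\}.
\end{equation}

Fix $S$ with $\Pr(A_S)>0$. Write $s=s_S$ and $\rho=\sqrt{\lambda k_S}$, so that $\rho\geq s$. Let $P=I-H_S$ on the column space, and put $u=\|P\mu\|-\rho$. Almost surely
\[
D_S=(\rho+u)^2-\|PZ\|^2-\rho^2 .
\]
If $u<-s$, then $D_S\leq u(\|P\mu\|+\rho)\leq-s^2$. If $u\geq-s$, then on $A_S$ we have $\|PZ\|\geq u+s$, and so $D_S\leq2u(\rho-s)-s^2$. Thus the term for $S$ in \eqref{sum} vanishes when $u\leq0$, and is at most $2u\rho\Pr(A_S)$ when $u>0$.

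Let $u>0$, and write $\Pr(A_S)=\Phi(-a)$. On $A_S$ the component of $Z$ in the direction of $P\mu$ is at most $-(u+s)$, so $a\geq u+s$. The Gaussian isoperimetric inequality (Borell, 1975) states that the $h$-neighborhood of a set of standard normal measure $\Phi(-a)$ has measure at least $\Phi(h-a)$. The $(s-1)$-neighborhood of $A_S$ lies in $\{m\geq1\}$. Using this and the log-concavity of $\Phi$,
\[
\frac{\Pr(A_S)}{\Pr(m\geq1)}\leq\frac{\Phi(-a)}{\Phi(s-1-a)}\leq\frac{\Phi(-u-s)}{\Phi(-u-1)} .
\]
Now $\phi(x)/(2x)\leq\Phi(-x)\leq\phi(x)/x$ for $x\geq1$, and $1+u\leq e^u$. So the last ratio is at most $(2/s)\exp\{-(s-2)u-(s^2-1)/2\}$. Since $ue^{-(s-2)u}\leq1/\{e(s-2)\}$ and $s-2\geq s/2$, condition \eqref{sS} gives
\[
2u\rho\Pr(A_S)\leq\frac{8e^{-1/2}\rho}{s^2e^{s^2/2}}\Pr(m\geq1)\leq\frac{\Pr(m\geq1)}{2d\binom p{|S|}} .
\]
There are $d$ possible sizes $|S|=0,\dots,d-1$. The sum in \eqref{sum} is therefore at most $\frac12\Pr(m\geq1)\leq\frac12\E\min(1,m^2)$. Finally, $m>0$ near $y=0$, which gives the strict inequality.

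\subsection{Proof of Remark \ref{pure}}

We follow the purification method of Dvoretzky et al. (1951), refining the partition so that one choice serves every $\mu$. Decompose the open set $\{m>0\}$ into countably many nonoverlapping compact cubes $O_i$. Where $\delta^*$ randomizes, it takes one of two actions, the second with probability $q(y)$. The difference of their losses has the form $f(y)+g(y)'\mu$, with $f$ and $g$ bounded on $O_i$. Set $f$, $g$ and $q$ to zero elsewhere.

Split $O_i$ into cubes of diameter at most $\eta_i$. By Lyapunov's convexity theorem, each small cube has a subset on which the integral of $(f,g)$ equals the integral of $q(f,g)$ over the whole small cube. Use the second action on that subset and the first on its complement. The risk would be unchanged if the normal density $\phi_d(y-\mu)$ were constant on each small cube. So the change due to $O_i$ is at most
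\[
C_i\eta_i(1+\|\mu\|)^2\sup_{y\in O_i}\phi_d(y-\mu).
\]
The margin $m$ is bounded away from zero on a neighborhood of $O_i$. As $\|\mu\|\to\infty$, the probability of that neighborhood exceeds the supremum above by a factor exponential in $\|\mu\|$. Hence the change is at most $C_i'\eta_i\E_\theta\min(1,m^2)$ for every $\mu$. Take $\eta_i=2^{-i}\eta/C_i'$.

\subsection{Proof of Theorem \ref{uniform}}

The assumptions imply $\lambda\geq277$. The right side of \eqref{sS} is at most $10(p\lambda)^{2d}$, so $s_S^2\leq4d\log(2p\lambda)=\epsilon^2\lambda d$ for every model. We also use $\E\exp(\chi_k^2/4)=2^{k/2}$.

(1) Here $k=k_{S_0}\geq d/2$, so $s_{S_0}\leq0.15\sqrt{\lambda k}$. Hence
\[
\Pr(m_{S_0}<s_{S_0})\leq\Pr(\chi_k^2>0.72\lambda k)\leq(\sqrt2e^{-0.18\lambda})^k\leq e^{-\lambda d/12}.
\]

(2) Let $U=\max_S(\|H_SZ\|^2-\epsilon^2\lambda|S|)\geq0$. Since $x_+\leq2e^{x/4}$,
\[
\E U\leq2\sum_{j\geq1}p^j2^{j/2}(2p\lambda)^{-j}\leq2/\lambda .
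\]
Let $\ell$ be the conditional expected loss of $\delta^*$ given $Y$, and write $\Lambda=\Lambda(\mu)$. We claim that
\begin{equation}\label{claim}
(1-2\epsilon)\sqrt\ell\leq(1+2\epsilon)\sqrt\Lambda+2\sqrt U .
\end{equation}

Suppose $\hat S$ is accepted. Let $S'$ attain $\Lambda$, and let $\zeta$ be the length of the projection of $Z$ on the span of $\hat S\cup S'$. By the definition of $\hat S$,
\[
\ell\leq\Lambda+2Z'(H_{\hat S}y-H_{S'}\mu)\leq\Lambda+2\zeta(\sqrt\ell+\sqrt\Lambda),
\]
so $\sqrt\ell\leq\sqrt\Lambda+2\zeta$. Also $\zeta^2\leq\epsilon^2\lambda(|\hat S|+|S'|)+U\leq\epsilon^2(\ell+\Lambda)+U$. This gives \eqref{claim}.

Suppose $\hat S$ is not accepted. Then $\|y-H_{\hat S}y\|>\sqrt{\lambda k_{\hat S}}-s_{\hat S}$, and the triangle inequality in $\mathbb R^2$ gives $\sqrt{\Lambda(y)}\geq\sqrt{\lambda d}-s_{\hat S}\geq(1-\epsilon)\sqrt{\lambda d}$. The function $\sqrt{\Lambda(\cdot)}$ is $1$-Lipschitz, and $\|Z\|\leq\epsilon\sqrt{\lambda d}+\sqrt U$. Hence $(1-2\epsilon)\sqrt{\lambda d}\leq\sqrt\Lambda+\sqrt U$. By \eqref{pathwise}, $\ell\leq\|Z\|^2+\lambda d$, so $\sqrt\ell\leq(1+\epsilon)\sqrt{\lambda d}+\sqrt U$. Again \eqref{claim} follows.

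Minkowski's inequality and $\epsilon\leq1/10$ now give $\sqrt{R(\theta,\delta^*)}\leq(1+5\epsilon)\sqrt\Lambda+3.6/\sqrt\lambda$.

\subsection{Proof of Theorem \ref{many}}

For (1), the gain is at least $\E m^2\geq\E(m_S)_+^2\geq(\E m_S)_+^2$, and $\E\|y-H_Sy\|\leq\sqrt{b^2+K}$.

For (2), we construct a design and a finite prior on $\Theta(K,b)$ for which \eqref{bayes} obeys the stated bound. The right side of \eqref{bayes} is additive for block diagonal designs with product priors. Using $K$ identical blocks, each with $b/\sqrt K$ in place of $b$, we may assume $K=1$. We may also assume $\xi:=\sqrt\lambda-b>0$, by decreasing $b$ to just below $\sqrt\lambda$ if necessary. It then suffices to make \eqref{bayes} at most $\xi^2+2+\eta$ for a given $\eta>0$.

The prior will be a random spherical code whose rate is just above capacity. It then has enough points for the posterior mean to be that of the whole sphere, but too few for any of its models to pass close to that mean. Let $n\to\infty$ be the dimension of the code; the design will have $n+1$ rows. Fix $\gamma\in(0,1)$ and put
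\[
A=n/\xi,\qquad v=A^2/n,\qquad J=\tfrac n2\log(1+v),\qquad N=1+\lceil e^{J+\gamma n}\rceil .
\]
Let $c_1,\dots,c_N$ be independent and uniform on the sphere of radius $A$ in $\mathbb R^n$. The hyperplane $F_i=\{z:c_i'z/A=A+b\}$ lies at distance $b$ from $c_i$. By symmetry, averages over the code and over a uniformly chosen codeword can be computed with $y=c_1+Z$, $Z\sim N(0,I_n)$.

\medskip
\noindent\emph{Step 1: the uniform prior on the sphere.}
Its posterior mean is $z^*=A(1-\bar w)y/\|y\|$, where $\bar w$ is the mean of the density proportional to
\[
e^{-\kappa w}\{w(2-w)\}^{(n-3)/2},\qquad0<w<2,\qquad\kappa=A\|y\|.
\]
This law is stochastically smaller than the gamma law with shape $(n-1)/2$ and rate $\kappa$. Its first two moments are therefore at most $n/\kappa$ and $n^2/\kappa^2$. Integration by parts shows that $\kappa w(2-w)$ and $(n-1)(1-w)$ have the same mean. Hence $\bar w=(n-1)/(2\kappa)+O(n^2/\kappa^2)$. Since $\Pr(\|Z\|>2\sqrt n)$ is exponentially small, $A\bar w\to\xi/2$ in $L^2$.

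With $Z_1=c_1'Z/A$, we also have $\|y\|-A=(2AZ_1+\|Z\|^2)/(\|y\|+A)$. This differs from $Z_1+\xi/2$ by a term tending to zero in $L^2$. Consequently
\begin{equation}\label{fisher}
\E\|y-z^*\|^2=\E(\|y\|-A+A\bar w)^2\to\xi^2+1 .
\end{equation}

\noindent\emph{Step 2: the finite prior.}
Let $\bar z$ be the posterior mean for the uniform prior on $\{c_i\}$. We show that $\E\|\bar z-z^*\|^2\to0$ by a soft covering argument (Wyner, 1975; see also Chatterjee and Diaconis, 2018).

Let $f$ be the marginal density of $y$, and put $l_i=\phi_n(y-c_i)/f(y)$, so that $\bar z=\sum_ic_il_i/\sum_il_i$. Let $g$ be the $N(0,(1+v)I_n)$ density. Then
\[
\log l_1=J-\frac{\|Z\|^2}2+\frac{n\|y\|^2}{2(A^2+n)}+\log\frac{g(y)}{f(y)} .
\]
Markov's inequality gives $\Pr\{g(y)/f(y)>e^{\gamma n/4}\}\leq e^{-\gamma n/4}$. Together with the concentration of $\|Z\|^2$, this shows that $\Pr(l_1>T)$ is exponentially small for $T=e^{J+\gamma n/2}$.

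Let $h(c)=1$ or $h(c)=c/A$. Given $y$, the terms $h(c_i)l_i$, $i\geq2$, are independent, with mean $1$ or $z^*/A$ respectively. Split each according to whether $l_i\leq T$. The average of the truncated terms has conditional total variance at most $T/(N-1)\leq e^{-\gamma n/2}$. The average of the remaining terms has $L^1$ norm at most $\E\{l_2I(l_2>T)\}=\Pr(l_1>T)$. Also $l_1/(N-1)\leq e^{-\gamma n/2}$ when $l_1\leq T$. So for some $c>0$ and all large $n$, $\|\bar z-z^*\|\leq Ae^{-cn}$ with probability at least $1-e^{-cn}$. Since always $\|\bar z-z^*\|\leq2A$, the claim follows.

\medskip
\noindent\emph{Step 3: distance to the hyperplanes.}
Let $\omega_i$ be the angle between $c_i$ and $y$. Then
\[
\dist(z^*,F_i)=b+A\bar w+A(1-\bar w)(1-\cos\omega_i).
\]
We have $\sin^2\omega_1=(\|Z\|^2-Z_1^2)/\|y\|^2$, so $A(1-\cos\omega_1)\to\xi/2$ in probability. For $i\geq2$, we use that a spherical cap of angular radius $\omega\leq\pi/2$ has normalized measure at most $(\sin\omega)^{n-1}$. Take $\sin^2\omega=e^{-4\gamma}/(1+v)$. Then $N(\sin\omega)^{n-1}\to0$, so with probability tending to one $\omega_i>\omega$ for all $i\geq2$. Also $A(1-\cos\omega)\to e^{-4\gamma}\xi/2$. With Step 2 this gives
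\[
\min_i\dist(\bar z,F_i)\geq b+\tfrac12\xi(1+e^{-4\gamma})-o_p(1).
\]
Recall that $b+\xi=\sqrt\lambda$. By \eqref{fisher} and Step 2, choosing $\gamma$ small and then $n$ large makes
\begin{equation}\label{code}
\E\|y-\bar z\|^2+\E\big\{\lambda-\min_i\dist(\bar z,F_i)^2\big\}_+<\xi^2+1+\eta .
\end{equation}
Fix a code for which \eqref{code} holds under the uniform prior on its points, and in which no two $c_i$ are parallel.

\medskip
\noindent\emph{Step 4: the design.}
For each $i$ choose a group of $n$ vectors $g_{i1},\dots,g_{in}$ in $c_i^\perp$. We require each group to be affinely independent, and every other family of at most $n$ of these vectors to be linearly independent. Each requirement is the nonvanishing of a polynomial, so a generic choice meets all of them if each can be met separately. This is clear for a single group and for families of fewer than $n$ vectors. For $n$ vectors from at least two groups, let the last belong to group $i$ and the first to another group. Choose the first outside $c_i^\perp$, and the next $n-2$ so as to keep independence. Their span is not $c_i^\perp$, so the last can be chosen outside it.

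Put $x_{il}=(1+b/A)c_i+Bg_{il}$. The affine hull of group $i$ is $F_i$. The affine hull of any other nonempty family of at most $n$ of these points moves off to infinity as $B\to\infty$. Fix $B$ so that all these other hulls lie at distance more than $\sqrt{\lambda(n+1)}+1$ from the ball $\{\|z\|\leq A\}$.

Let the columns of $X$ be the vectors $(x_{il}',M)'\in\mathbb R^{n+1}$, so that $d=n+1$ and $p=nN$. Let $\mu$ be uniform on the points $(c_i',M)'$. Each lies within $b$ of the span of the $n$ columns of group $i$, so the prior is carried by $\Theta(1,b)$. The posterior mean is $\bar\mu=(\bar z',M)'$.

As $M\to\infty$, the distance from $(z',M)'$ to the span of a family of columns tends to the distance from $z$ to the corresponding affine hull, uniformly for $\|z\|\leq A$. Indeed, the last coordinate forces the sum of the optimal coefficients to be $1+O(1/M)$. Hence
\[
\lambda d-\Lambda(\bar\mu)\to\big\{\lambda-\min_i\dist(\bar z,F_i)^2\big\}_+
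\]
uniformly. The last coordinate adds $1$ to the first term of \eqref{bayes}. By \eqref{code}, the right side of \eqref{bayes} is less than $\xi^2+2+\eta$ for large $M$. This completes the proof.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt}
\item Barron, A., Birg\'e, L. and Massart, P. (1999). Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields} 113, 301--413.
\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.
\item Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 1099--1135.
\item Duffield, N., Lund, C. and Thorup, M. (2005). Learn more, sample less: control of volume and variance in network measurement. \emph{IEEE Trans. Inform. Theory} 51, 1756--1775.
\item Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Ann. Math. Statist.} 22, 1--21.
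\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 1348--1360.
\item Ghosh, M. and Dey, D. K. (1986). On the inadmissibility of preliminary-test estimators when the loss involves a complexity cost. \emph{Ann. Inst. Statist. Math.} 38, 419--427.
\item Hahn, P. R. and Carvalho, C. M. (2015). Decoupling shrinkage and selection in Bayesian linear models: a posterior summary perspective. \emph{J. Amer. Statist. Assoc.} 110, 435--448.
\item Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 13--22.
\item Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. \emph{Ann. Math. Statist.} 27, 272--299.
\item Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{J. Econometrics} 142, 201--211.
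\item Lindley, D. V. (1968). The choice of variables in multiple regression. \emph{J. Roy. Statist. Soc. Ser. B} 30, 31--66.
\item Meeden, G. and Arnold, B. C. (1979). The admissibility of a preliminary test estimator when the loss incorporates a complexity cost. \emph{J. Amer. Statist. Assoc.} 74, 872--874.
\item Rockafellar, R. T. and Wets, R. J.-B. (1998). \emph{Variational Analysis}. Springer, Berlin.
\item Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. \emph{Ann. Math. Statist.} 43, 1481--1490.
\item Soubies, E., Blanc-F\'eraud, L. and Aubert, G. (2015). A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. \emph{SIAM J. Imaging Sci.} 8, 1607--1639.
\item Stone, C. J. (1982). Local asymptotic admissibility of a generalization of Akaike's model selection rule. \emph{Ann. Inst. Statist. Math.} 34, 123--133.
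\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. Ser. B} 58, 267--288.
\item Wangni, J., Wang, J., Liu, J. and Zhang, T. (2018). Gradient sparsification for communication-efficient distributed optimization. \emph{Advances in Neural Information Processing Systems} 31.
\item Wu, X. and Zhou, X. (2016). On Hodges' superefficiency and merits of oracle property in model selection. arXiv:1608.03081.
\item Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21, 163--179.
\item Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. \emph{Biometrika} 92, 937--950.
\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38, 894--942.
\item Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. \emph{Ann. Statist.} 33, 101--125.
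\item Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101, 1418--1429.
\end{list}
\endgroup

\end{document}
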